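\documentclass[letterpaper]{article}
\usepackage[totalwidth=420pt,totalheight=625pt]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\size}[1]{\lVert #1\rVert}
\newcommand{\sens}{\mathit{sens}}
\newcommand{\cw}{\mathit{cw}}
\newcommand{\df}{\mathit{def}}

\title{Counting Answer Sets with Large Weights:\\ When Bounded Treewidth is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Logic programs with weight constraints are NP-hard already at treewidth~1 if numbers are written in binary. The known treewidth-based algorithms therefore need small numbers. We ask whether it is the size of the bounds that matters, or only the effect of their low-order digits. We measure this effect by a parameter called sensitivity, which is at most the largest bound plus one and can be exponentially smaller. For every normal weight constraint program $\Pi$ of treewidth $w$ and sensitivity $s$, we approximate the number of answer sets within a factor $1+\eps$ in deterministic time $(s\size{\Pi})^{O(w)}\eps^{-O(1)}$. No constraint is relaxed, and $s$ need not be known. The sensitivity is polynomial with high probability if the bounds of an arbitrary program are independently perturbed by inverse-polynomial relative amounts. It is polynomial in the worst case if large weights occur only on optional atoms in budget constraints. At bounded treewidth we obtain, in particular, approximation schemes for counting the solutions of arbitrarily many knapsack constraints and for counting the target sets of weighted threshold networks.
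\end{abstract}

\section{Introduction}

Weight constraints allow answer-set programs to speak about prices, capacities, and thresholds~\cite{NSS99}. Pichler, R\"ummele, Szeider, and Woltran~\cite{PRSW} studied normal \emph{programs with weight constraints} (PWCs) whose incidence graph has small treewidth. They showed that consistency is NP-complete at treewidth~1. They then introduced the \emph{constraint-width}, the largest bound in the program, and gave an algorithm that, for fixed treewidth, is polynomial in the constraint-width and the program size. Later algorithms count answer sets as well, but they too need small numbers~\cite{FHMW17}.

The hard programs of~\cite{PRSW} have a special feature: a change in the last digit of a bound can turn an inconsistent program into a consistent one. One does not expect a budget of a million dollars to behave in this way. This suggests the following question. \emph{Does bounded treewidth suffice for programs with large bounds, provided that their answer sets do not depend too sharply on these bounds?}

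We answer this question for consistency and, more strongly, for counting. Exact counting is out of reach, since a single upper bound already expresses the \#P-hard problem \#\textsc{Knapsack}. We therefore look for a \emph{fully polynomial-time approximation scheme} (FPTAS), that is, a deterministic algorithm with relative error $\eps$ whose running time is polynomial in the input size and $1/\eps$. Such schemes are known for a constant number of knapsack constraints~\cite{GKM10}. A program of bounded treewidth, however, may have any number of large constraints, which interact through negation and recursion.

\paragraph{Main results of the paper.}
\begin{itemize}
\item We define the \emph{sensitivity} $\sens(\Pi)$ of a PWC $\Pi$. It measures how many new answer sets appear when the bounds of $j$ constraints are moved slightly, and it tolerates a growth that is exponential in~$j$. For every PWC of treewidth $w$, the number of answer sets can be approximated within a factor $1+\eps$ in deterministic time
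\[
(\sens(\Pi)\cdot\size{\Pi})^{O(w)}\,\eps^{-O(1)}
\]
(Theorem~\ref{the:main}). The exponent of $1/\eps$ is independent of $w$. The algorithm is not told the sensitivity, and it decides consistency exactly.

\item Large sensitivity is exceptional. Fix any program with $n$ atoms and $q$ finite bounds, and perturb the bounds independently and uniformly by a relative amount of at most~$\nu$. Then the sensitivity exceeds $\kappa$ with probability $O(nq^2/(\nu\kappa))$ (Theorem~\ref{the:random}).

\item Without any perturbation, the sensitivity is polynomial if all superpolynomial weights belong to \emph{optional} atoms, which occur only positively and only in head constraints with lower bound~0 (Theorem~\ref{the:budget}). This yields an FPTAS for knapsack systems of bounded incidence treewidth, with no limit on the number of constraints. We also obtain an FPTAS for counting the target sets of threshold networks of bounded treewidth, where the binary weights lie inside the recursion (Theorem~\ref{the:target}). For stratified programs of bounded treewidth, we compute acceptance probabilities deterministically with small additive error (Theorem~\ref{the:strat}).

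\item Some restriction is needed even if consistency is trivial. Approximate counting is NP-hard for negation-free PWCs of treewidth~2 in which every constraint is one-sided (Theorem~\ref{the:np}). For knapsack systems it is W[1]-hard when parameterized by treewidth (Theorem~\ref{the:w1}).
\end{itemize}

\paragraph{Structure of the paper.}
Section~\ref{sect:background} fixes the notation and defines sensitivity. Section~\ref{sect:np} proves NP-hardness. The approximation results are stated in Section~\ref{sect:approx}, and the underlying algorithm is developed in Section~\ref{sect:dp}. Section~\ref{sect:appl} applies it to the classes listed above, and Section~\ref{sect:w1} proves W[1]-hardness. Earlier work and the origin of our tools are discussed in Section~\ref{sect:discussion}, and Section~\ref{sect:conclusion} concludes.

\section{Background}
\label{sect:background}

\paragraph{Weight constraint programs.}
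Let $\N=\{0,1,2,\dots\}$. A PWC $\Pi=(A,\C,\R)$ consists of atoms, constraints, and rules. A constraint $c=(S,l,u)$ has a set $S$ of literals with positive integer weights, a lower bound $l(c)=l\in\N$, and an upper bound $u(c)=u\in\N\cup\{\infty\}$. Each literal occurs at most once in $S$. A rule $r$, written $H(r)\leftarrow B(r)$, has a head $H(r)\in\C$ and a body $B(r)\subseteq\C$. It is a \emph{fact} if its body is empty. All numbers are in binary, and $\size{\Pi}$ is the length of the encoding. We assume $A,\C\neq\emptyset$ and write $n=|A|$ throughout.

Since we are going to move bounds, we treat constraints as named objects. We also drop the conventions of~\cite{PRSW} that $l\le u$ and that weights are at most $u+1$. This only enlarges the class of programs. Inside a rule, a literal $\ell$ abbreviates a fresh constraint $(\{(\ell,1)\},1,\infty)$, the \emph{choice} $\{a_1,\dots,a_t\}$ abbreviates a fresh constraint $(\{(a_1,1),\dots,(a_t,1)\},0,\infty)$, and $\bot$ abbreviates a fresh constraint $(\emptyset,1,\infty)$.

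\paragraph{Stable model semantics.}
For $c=(S,l,u)$ and $J\subseteq M\subseteq A$ let
\[
W(c,J,M)=\sum_{(a,j)\in S,\ a\in J} j\;+\sum_{(\neg a,j)\in S,\ a\notin M} j,
\qquad W(c,M)=W(c,M,M).
\]
We write $M\models c$ if $l\le W(c,M)\le u$, and $M\models\Pi$ if $M$ satisfies the head of every rule whose body it satisfies. The \emph{stages} $M_0\subseteq M_1\subseteq\cdots$ of $M$ start with $M_0=\emptyset$. A constraint $c$ is \emph{available at stage $i$} if $W(c,M_i,M)\ge l(c)$ and $W(c,M)\le u(c)$. The set $M_{i+1}$ consists of the atoms of $M$ that occur positively in the head of a rule whose body constraints are all available at stage~$i$. Thus $M_n$ is the least model of the reduct of~\cite{NSS99,PRSW}, and $M$ is an \emph{answer set} if and only if $M\models\Pi$ and $M_n=M$. We denote the number of answer sets by $Z(\Pi)$.

\paragraph{Treewidth and constraint-width.}
The \emph{incidence graph} of $\Pi$ has vertex set $A\cup\C\cup\R$. It joins each constraint to the atoms it contains and to the rules that contain it. The treewidth of $\Pi$ is that of this graph, and $w\ge1$ always denotes an upper bound on it. We use \emph{normalized} tree decompositions~\cite{Kloks94}. The bags $\chi(t)$ of the root and the leaves are empty. Every inner node introduces one vertex, removes one vertex, or is a branch node with two children that have the same bag. Such a decomposition, of width at most $w$ and with polynomially many nodes, can be found in time $\size{\Pi}^{O(w)}$~\cite{ACP87}. The constraint-width $\cw(\Pi)$ is the largest finite bound.

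\paragraph{Sensitivity of PWCs.}
The following definition counts the interpretations that almost are answer sets, at a discount for every constraint that has to be adjusted.

\begin{definition}
Let $\kappa\ge1$ be an integer. A \emph{$\kappa$-variant} of $\Pi$ is obtained by replacing each finite bound $b$ by an integer $b'$ with $|b'-b|\le b/\kappa$. The \emph{defect} $\df_\kappa(M)$ of $M\subseteq A$ is the least number of constraints changed in a $\kappa$-variant that has $M$ as an answer set, or $\infty$ if there is no such variant. Let
\[
Z_\kappa(\Pi)=\sum_{M:\ \df_\kappa(M)<\infty}\kappa^{-\df_\kappa(M)}.
\]
The \emph{sensitivity} $\sens(\Pi)$ is the least $\kappa$ with $Z_\kappa(\Pi)\le 2Z(\Pi)$.
\end{definition}

The value $Z_\kappa(\Pi)$ is nonincreasing in $\kappa$. It equals $Z(\Pi)$ for $\kappa>\cw(\Pi)$, because then no bound can move. Hence
\[
\sens(\Pi)\le\cw(\Pi)+1 .
\]

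\begin{example}
\label{ex:copies}
Let $\Pi$ have $m$ facts, with heads $(\{(a_i,K),(b_i,K+1)\},0,2K)$ for $1\le i\le m$, where $K=2^m$. Then $Z(\Pi)=3^m$ and $\cw(\Pi)=2^{m+1}$. If the upper bounds are raised by~1, all $4^m$ interpretations become answer sets. So even a very fine rounding of the numbers can change the count by an exponential factor. Nevertheless $Z_\kappa(\Pi)=(3+1/\kappa)^m$ for $\kappa\le 2K$, and therefore $\sens(\Pi)\le m$.
\end{example}

\section{NP-Hardness}
\label{sect:np}

Call a constraint \emph{one-sided} if its lower bound is $0$ or its upper bound is $\infty$. The NP-hardness proof in~\cite{PRSW} uses an equality, so one might hope that it is enough to forbid two-sided constraints and negation. This is not the case.

\begin{theorem}
\label{the:np}
For every fixed $0<\xi<1$, approximating $Z(\Pi)$ within a factor $2^{n^{1-\xi}}$ is NP-hard. This holds for PWCs of treewidth at most~2 that have no negative literals, have only one-sided constraints, and have $\emptyset$ as an answer set.
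\end{theorem}

\begin{proof}
Let $x_1,\dots,x_m$ be an instance of \textsc{Partition} with sum $2T$, and let $t=m^{\lceil 2/\xi\rceil}$. We take facts with the heads
\[
(\{(a_i,x_i): i\le m\},0,T),\quad (\{(b_i,x_i): i\le m\},0,T),\quad (\{(a_i,1),(b_i,1)\},0,1)\ \ (i\le m).
\]
For each atom $e$ among the $a_i$ and $b_i$ we add the rule $\{z_{e,1},\dots,z_{e,t}\}\leftarrow e$. Deleting the first constraint turns the incidence graph into a forest, so the treewidth is at most~2.

At most $3^m$ subsets $I$ of $\{a_1,b_1,\dots,a_m,b_m\}$ satisfy the facts, and each extends to exactly $2^{t|I|}$ answer sets. We always have $|I|\le m$, and equality can be attained exactly for yes-instances. Hence $Z(\Pi)\ge2^{tm}$ for yes-instances and $Z(\Pi)\le3^m2^{t(m-1)}$ otherwise. The ratio of these values is at least $2^{t-2m}$. Since $n=2m(t+1)$, it exceeds $2^{2n^{1-\xi}}$ for large $m$.
\end{proof}

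\section{Polynomial-Time Approximability}
\label{sect:approx}

\begin{theorem}
\label{the:main}
Given a PWC $\Pi$ of treewidth at most $w$ and $0<\eps\le1$, one can compute a number between $Z(\Pi)$ and $(1+\eps)Z(\Pi)$ in deterministic time $(\sens(\Pi)\cdot\size{\Pi})^{O(w)}\eps^{-O(1)}$.
\end{theorem}

Here and below, the constants hidden in the exponents are absolute. We derive Theorem~\ref{the:main} from a statement in which the running time is chosen by the user and the program determines the accuracy.

\begin{theorem}
\label{the:interval}
Given a PWC $\Pi$ of treewidth at most $w$, an integer $\kappa\ge1$, and $0<\eps\le1$, one can compute rational numbers $Z^-$ and $Z^+$ with
\[
Z^-\le Z(\Pi)\le Z^+\qquad\text{and}\qquad Z^+-Z^-\le\eps\, Z_\kappa(\Pi)
\]
in deterministic time $(\kappa\size{\Pi})^{O(w)}\eps^{-O(1)}$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{the:main}]
Apply Theorem~\ref{the:interval} with accuracy $\eps/4$ for $\kappa=1,2,4,\dots$ until $Z^+\le(1+\eps)Z^-$, and return $Z^+$. The stopping condition guarantees that the output is correct. As soon as $\kappa\ge\sens(\Pi)$, we have $Z^+-Z^-\le\eps Z(\Pi)/2$. Then $Z^-\ge Z(\Pi)/2$, and the condition is met. This includes the case $Z(\Pi)=0$, in which $Z^-=Z^+=0$.
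\end{proof}

\section{Dynamic Programming Approach}
\label{sect:dp}

This section proves Theorem~\ref{the:interval}. An exact algorithm would store, at each node, the vectors of partial weights of the constraints in the bag. There can be exponentially many of them, and Example~\ref{ex:copies} warns against rounding. We keep the vectors exact, group them into cells of similar vectors, and replace each cell by a small weighted sample. A cell can cause an error only if one of its vectors leads to an answer set. In that case \emph{all} of its vectors lead to near misses, and the misses are confined to one bag. This allows us to charge the error to $Z_\kappa(\Pi)$.

Fix a normalized tree decomposition of width at most $w$ with $N$ nodes, and put
\[
\mu=1+\frac1{6N\kappa},\qquad
\lambda=\frac1{4(n+2)|\C|\kappa},\qquad
\gamma=\frac{\eps}{32N},\qquad
d=5(w+1).
\]
Note that $\mu^{3N}\le1+1/\kappa$ and $(1+\gamma)^N\le2$.

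\paragraph{Labelings.}
For counting we need a unique witness for each answer set. We use the stage numbers, as in the level numberings of~\cite{Janhunen06,LJN12}. Let $D=\{0,\dots,n,\infty\}$. A \emph{labeling} gives each atom $a$ a value $\sigma(a)\in D\setminus\{0\}$, each rule $r$ a value $\rho(r)\in D$, and each constraint $c$ a triple $(\beta(c),o(c),\eta(c))\in D\times\{0,1\}\times D$. Let $\alpha(c)=\beta(c)$ if $o(c)=0$, and $\alpha(c)=\infty$ otherwise. We only admit triples in which $\eta(c)<\infty$ implies $\alpha(c)<\infty$.

A labeling defines the sets $J_i=\{a:\sigma(a)\le i\}$ for $0\le i\le n$ and the interpretation $M=J_n$. It is \emph{valid} if the following conditions hold, where $\min\emptyset=\infty$ and $\max\emptyset=0$.
\begin{itemize}
\item[(L1)] $\beta(c)=\min\{i\le n: W(c,J_i,M)\ge l(c)\}$, and $o(c)=1$ iff $W(c,M)>u(c)$.
\item[(L2)] $\rho(r)=\max\{\alpha(c):c\in B(r)\}$.
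\item[(L3)] $\eta(c)=\min\{\rho(r):H(r)=c\}$.
\item[(L4)] If $a\in M$, then $\sigma(a)=1+\min\{\eta(c): a\text{ occurs positively in }c\}$.
\end{itemize}
Conditions (L2)--(L4) alone have two consequences.
\begin{itemize}
\item[(A)] For $a\in M$ and $0\le i<n$, we have $a\in J_{i+1}$ iff $a$ occurs positively in the head of a rule $r$ with $\alpha(c)\le i$ for all $c\in B(r)$.
\item[(B)] If $\alpha(c)<\infty$ for all $c\in B(r)$, then $\alpha(H(r))<\infty$.
\end{itemize}

\begin{lemma}
\label{lem:valid}
Mapping a labeling to its interpretation is a bijection from the valid labelings to the answer sets.
\end{lemma}

\begin{proof}
Consider a valid labeling. If $J_i=M_i$, then by (L1) a constraint $c$ is available at stage $i$ iff $\alpha(c)\le i$, and (A) gives $J_{i+1}=M_{i+1}$. So $J_i=M_i$ for all $i\le n$, and $M_n=M$. By (L1), $M\models c$ iff $\alpha(c)<\infty$, so (B) gives $M\models\Pi$. Hence $M$ is an answer set. Its stages determine $\sigma$, and (L1)--(L3) determine the other labels.

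Conversely, given an answer set $M$, let $\sigma(a)=\min\{i:a\in M_i\}$ and define the other labels by (L1)--(L3). The triples are admissible since $M\models\Pi$, and (L4) restates the definition of the stages.
\end{proof}

\paragraph{Tests and scores.}
A \emph{test} at a vertex $v$ of the incidence graph has a \emph{value} and an interval $I\subseteq\N$, possibly empty or unbounded. The value is a sum of nonnegative integer \emph{contributions}, one for each neighbor $v'$ of $v$, that depend only on the labels of $v$ and $v'$. The interval depends only on the label of $v$. The test is \emph{passed} if its value lies in $I$.

Condition (L1) is expressed by three \emph{weight tests} at $c$:
\begin{itemize}
\item[(T1)] $W(c,J_{\beta(c)},M)\ge l(c)$, if $\beta(c)<\infty$;
\item[(T2)] $W(c,J_{\beta(c)-1},M)\le l(c)-1$, if $\beta(c)>0$, where $J_{\infty-1}$ stands for $M$;
\item[(T3)] $W(c,M)\le u(c)$ if $o(c)=0$, and $W(c,M)\ge u(c)+1$ if $o(c)=1$.
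\end{itemize}
A test that does not apply has value $0$ and interval $\N$. Each of (L2)--(L4) is expressed by two \emph{structural tests}. For (L2), the number of $c\in B(r)$ with $\alpha(c)>\rho(r)$ must be zero, and the number with $\alpha(c)=\rho(r)$ must be nonzero unless $\rho(r)=0$. The minima are treated symmetrically. Thus every vertex has at most five tests, and a labeling is valid iff it passes all of them.

Let $\tau\in\N$. A value $s$ is \emph{$\tau$-near} for a test with interval $I$ if some $s'\in I$ satisfies $s\le\mu^\tau s'$ and $s'\le\mu^\tau s$. The $\tau$-near values form an interval that contains $I$. The \emph{score at level $\tau$} of the test is
\[
g_\tau=\begin{cases}1&\text{if the test is passed,}\\ \lambda&\text{if it is not passed but its value is $\tau$-near,}\\ 0&\text{otherwise.}\end{cases}
\]
It is nondecreasing in $\tau$. A structural test only distinguishes zero from nonzero values, so its score is never $\lambda$. The score of a labeling is the product of the scores of all tests. Let $\Psi_\tau$ be the sum of the level-$\tau$ scores of all labelings. By Lemma~\ref{lem:valid}, $\Psi_0=Z(\Pi)$.

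\begin{lemma}
\label{lem:near}
$\Psi_{3N}\le2Z_\kappa(\Pi)$.
\end{lemma}

\begin{proof}
Consider a labeling with positive score at level $3N$. It satisfies (L2)--(L4). Let $M$ be its interpretation, and let $F$ be the set of constraints at which a weight test fails. The score of the labeling is at most $\lambda^{|F|}$.

\emph{Claim 1: $\df_\kappa(M)\le|F|$.}
We change the bounds $l,u$ of each $c\in F$ as follows, where $s$ is the value of the failed test. The last column follows from nearness and $\mu^{3N}\le1+1/\kappa$.
\[
\begin{array}{lll}
\text{failed test}&\text{new bound}&\text{size of the change}\\ \hline
\text{(T1)}&l'=s&l-s\le s/\kappa\le l/\kappa\\
\text{(T2) with }\beta(c)=\infty&l'=s+1&s-(l-1)\le(l-1)/\kappa\\
\text{(T3) with }o(c)=0&u'=s&s-u\le u/\kappa\\
\text{(T3) with }o(c)=1&u'=s-1&u+1-s\le s/\kappa\le u/\kappa
\end{array}
\]
A failure of (T2) with $\beta(c)<\infty$ causes no change. The result is a $\kappa$-variant $\Pi'$. In $\Pi'$, tests (T1) and (T3) hold at every constraint, and (T2) holds whenever $\beta(c)=\infty$. Hence $M$ satisfies $c$ in $\Pi'$ iff $\alpha(c)<\infty$, and (B) gives $M\models\Pi'$. Let $M_i$ denote the stages in $\Pi'$. If $J_i\subseteq M_i$, then every $c$ with $\alpha(c)\le i$ is available at stage $i$, and (A) gives $J_{i+1}\subseteq M_{i+1}$. So $M=J_n\subseteq M_n$, and $M$ is an answer set of $\Pi'$.

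\emph{Claim 2: The labeling is determined by $M$, $F$, and the values of $\beta$ and $o$ on $F$.}
We know $J_0=\emptyset$. Once $J_i$ is known, so is the set of all $c$ with $\alpha(c)\le i$: for $c\in F$ we use the given values, and for $c\notin F$ we use (L1). Then (A) determines $J_{i+1}$. This recovers $\sigma$, and the remaining labels follow from (L1) outside $F$, (L2), and (L3).

By Claim~2, at most $(2(n+2)|\C|)^j$ of the labelings under consideration have interpretation $M$ and $|F|=j$. By Claim~1, the total score belonging to $M$ is zero if $\df_\kappa(M)=\infty$, and otherwise at most
\[
\sum_{j\ge\df_\kappa(M)}\bigl(2(n+2)|\C|\lambda\bigr)^j=\sum_{j\ge\df_\kappa(M)}(2\kappa)^{-j}\le2\kappa^{-\df_\kappa(M)}.\qedhere
\]
\end{proof}

\paragraph{Thinning.}
The samples come from the theorem of Beck and Fiala~\cite{BF81}, in the following form. If a $0/1$ matrix $B$ has at most $t$ ones per column and $x$ is a rational vector, then one can round each entry of $x$ up or down, in polynomial time, to obtain an integer vector $z$ with $\lVert B(z-x)\rVert_\infty\le t$. The next lemma is a weighted version of a standard application~\cite{Beck81,Phillips08}. A \emph{box} is a product of intervals.

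\begin{lemma}
\label{lem:thin}
Let $P\subseteq\{0,\dots,2^L-1\}^{d'}$, where $d'\le d$, carry positive integer masses with total $m$. Let $0<\delta<1$ and $K=(2(L+1)^2)^d$. In time polynomial in $K$ and the input length, one can assign new nonnegative integer masses to $P$, at most $3K/\delta$ of them nonzero, so that the mass of every box changes by at most $\delta m$.
\end{lemma}

\begin{proof}
Let $q=\lfloor\delta m/K\rfloor$. If $q=0$, then $|P|\le m<K/\delta$ and we change nothing. Otherwise divide the masses by $q$, round them by the Beck--Fiala theorem with one matrix row for each product of dyadic intervals that meets $P$, and multiply by $q$. A point lies in at most $(L+1)^d$ such products. Within the grid, a box is a disjoint union of at most $(2(L+1))^d$ products of dyadic intervals. So its mass changes by at most $qK\le\delta m$. The rounded integers sum to at most $m/q+K\le3K/\delta$.
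\end{proof}

\paragraph{The algorithm.}
The algorithm has a parameter $p\in\N$ and will be run twice, with $p=0$ and with $p=2N$. A \emph{row} for a node $t$ is a pair $(x,s)$, where $x$ labels the vertices of $\chi(t)$ and $s$ is a vector over $\N$ with one coordinate for each of the at most $d$ tests at these vertices. A coordinate collects the contributions of the neighbors that were removed in the subtree of $t$. The \emph{table} $m_t$ assigns nonnegative masses to rows, and only rows of positive mass are stored. The nodes are processed bottom-up.
\begin{itemize}
\item \emph{Leaf.} The empty row has mass~1.
\item \emph{Introduction of $v$.} Each row is extended by each possible label of $v$. The new coordinates are $0$, and the mass is inherited.
\item \emph{Branch with children $t',t''$.} We put $m_t(x,s)=\sum_{s'+s''=s}m_{t'}(x,s')\,m_{t''}(x,s'')$.
\item \emph{Removal of $v$.} In each row, we complete the tests at $v$ by adding the contributions of the neighbors of $v$ in the bag, and we multiply the mass by the scores of these tests at level~$p$. We then add the contributions of $v$ to the tests at these neighbors and delete the label and the coordinates of $v$. The masses of equal rows are added.
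\end{itemize}
After each of these operations the new table is \emph{thinned}. Two rows are in the same \emph{cell} if they have the same $x$ and, in each coordinate, their entries are both $0$ or are both positive with the same value of $\lfloor\log_\mu(\cdot)\rfloor$. We apply Lemma~\ref{lem:thin} to every cell with $\delta=\gamma\lambda^d/2$. For this purpose masses are measured in units of $\lambda^e$, where $e$ is the number of tests completed in the subtree of $t$. In these units they are integers, by induction. The output $R_p$ is the mass of the empty row at the root.

\paragraph{Analysis.}
At any point of a run, call a node \emph{current} if it has been processed and is not the child of a processed node. Let $U$ be the set of vertices that have not been removed. It contains all current bags. A \emph{configuration} consists of a labeling $y$ of $U$ and, for each current node $t$, a row $(x_t,s_t)$ in which $x_t$ is the restriction of $y$ to $\chi(t)$. In a configuration, the value of a test at $v\in U$ is the sum of its coordinates in the vectors $s_t$ with $v\in\chi(t)$, plus the contributions under $y$ of the neighbors of $v$ in $U$. Define
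\[
\Phi(\tau)=\sum_{\text{configurations}}\ \ \prod_{t\text{ current}}m_t(x_t,s_t)\prod_{\text{tests at vertices of }U}g_\tau .
\]
This function is nondecreasing in $\tau$. Let $\Phi_0$ be its initial state, and let $\Phi_i^-$ and $\Phi_i$ be its states just before and just after the $i$-th table is thinned. Then $\Phi_0(\tau)=\Psi_\tau$ and $\Phi_N(\tau)=R_p$ for all $\tau$.

\begin{lemma}
\label{lem:step}
For $1\le i\le N$ and $\tau\in\N$ the following hold.
\begin{itemize}
\item[(a)] $\Phi_i^-(\tau)\le\Phi_{i-1}(\tau)$ if $\tau\ge p$, and $\Phi_i^-(\tau)\ge\Phi_{i-1}(\tau)$ if $\tau\le p$.
\item[(b)] $|\Phi_i(\tau)-\Phi_i^-(\tau)|\le\gamma\min\{\Phi_i(\tau+1),\Phi_i^-(\tau+1)\}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Leaf, introduction, and branch operations only regroup the terms of $\Phi$. Suppose that $v$ is removed at a node with child $t'$. All bags containing $v$ lie in the subtree of $t'$. Hence $v$ belongs to no current bag other than $\chi(t')$, and all neighbors of $v$ in $U$ belong to $\chi(t')$. So the algorithm computes exactly the values that the tests at $v$ have in the configuration. The values of the other tests are preserved. The only effect on $\Phi(\tau)$ is that $g_\tau$ is replaced by $g_p$ for the tests at $v$, and (a) follows from the monotonicity of scores.

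(b) Let $t$ be the node whose table is thinned. Fix $y$, the rows of all other current nodes, and a cell of $t$ that agrees with $y$. Let $m$ be the mass of this cell before thinning. The corresponding terms of $\Phi(\tau)$ sum to
\begin{equation}
\label{eq:cell}
C_\tau\sum_{(x,s)\text{ in the cell}}m_t(x,s)\,h_\tau(s).
\end{equation}
Here $C_\tau$ collects the other masses and the scores of the tests outside $\chi(t)$, so $0\le C_\tau\le C_{\tau+1}$. The factor $h_\tau(s)$ is the product of the scores of the tests in $\chi(t)$. The $j$-th of these tests has value $s_j+z_j$ for some fixed $z_j\ge0$.

Each score is $1-\lambda$ times the indicator of passing plus $\lambda$ times the indicator of being $\tau$-near. Both are indicators of intervals. Therefore $h_\tau$ is a convex combination of indicators of boxes, and thinning changes~\eqref{eq:cell} by at most $C_\tau\delta m$.

If $h_\tau$ vanishes on the cell, there is no change at all. Otherwise choose $s$ in the cell with $h_\tau(s)>0$. For every $\tilde s$ in the cell, $\tilde s_j+z_j$ is within a factor $\mu$ of $s_j+z_j$ and is therefore $(\tau+1)$-near. Hence $h_{\tau+1}\ge\lambda^d$ on the whole cell. The cell has mass at least $(1-\delta)m\ge m/2$ both before and after thinning. At both times, expression~\eqref{eq:cell} at level $\tau+1$ is thus at least $C_\tau\lambda^dm/2=C_\tau\delta m/\gamma$. Summing over all the fixed choices proves~(b).
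\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:interval}]
Lemma~\ref{lem:step} and monotonicity in $\tau$ give
\begin{align}
\Phi_i(\tau)&\le(1+\gamma)\,\Phi_{i-1}(\tau+1)&&\text{for }\tau\ge p,\label{eq:up}\\
\Phi_{i-1}(\tau)&\le(1+\gamma)\,\Phi_i(\tau+1)&&\text{for }\tau\le p.\label{eq:down}
\end{align}
Consider the run with $p=0$. Here $\Phi_i^-(0)=\Phi_{i-1}(0)$. By Lemma~\ref{lem:step} and repeated use of~\eqref{eq:up},
\[
|\Phi_i(0)-\Phi_{i-1}(0)|\le\gamma\,\Phi_{i-1}(1)\le\gamma(1+\gamma)^{i-1}\Psi_i\le2\gamma\Psi_N .
\]
Summing over $i$ yields $|R_0-Z(\Pi)|\le2N\gamma\Psi_N$.

The run with $p=2N$ estimates this error bound. Applying~\eqref{eq:down} $N$ times, starting from $\Phi_0(N)$, gives $\Psi_N\le2R_{2N}$. Applying~\eqref{eq:up} $N$ times, starting from $\Phi_N(2N)$, gives $R_{2N}\le2\Psi_{3N}$. We return $Z^\pm=R_0\pm4N\gamma R_{2N}$. Then $Z^-\le Z(\Pi)\le Z^+$, and by Lemma~\ref{lem:near},
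\[
Z^+-Z^-=8N\gamma R_{2N}\le16N\gamma\Psi_{3N}\le32N\gamma Z_\kappa(\Pi)=\eps Z_\kappa(\Pi).
\]

It remains to bound the running time. Thinning creates no new rows, so every coordinate is a partial sum of the contributions to a test. It is thus smaller than $2^L$ for some $L=O(\size{\Pi})$. A vertex has $O(n^2)$ labels, and a coordinate falls into one of $O(LN\kappa)$ classes. Hence a table has $(\kappa\size{\Pi})^{O(w)}$ cells. By Lemma~\ref{lem:thin}, a thinned table has $(\kappa\size{\Pi})^{O(w)}/\eps$ rows. The total mass grows by a factor $O(n^2)$ at an introduction and by a factor of at most~2 at a thinning, and at a branch node it is at most the product of the two totals. Together with the bound $\lambda^{-e}$ on the denominators, this shows that masses have polynomially many bits. So every operation takes time polynomial in $(\kappa\size{\Pi})^{O(w)}/\eps$.
\end{proof}

\section{Applications}
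\label{sect:appl}

\paragraph{PWCs with perturbed bounds.}
We first show that the sensitivity is small for most choices of the bounds, whatever the rules and weights are. Let $b_1,\dots,b_q$ be the finite bounds of $\Pi$, lower and upper bounds being listed separately. For an integer vector $\theta$, let $\Pi_\theta$ be the program in which each $b_i$ is replaced by $\theta_i$.

\begin{theorem}
\label{the:random}
Let $\Pi$ be any PWC and $0<\nu\le1$. Choose the $\theta_i$ independently and uniformly among the integers in $[(1-\nu)b_i,(1+\nu)b_i]$. Then for every integer $\kappa\ge1$,
\[
\Pr[\sens(\Pi_\theta)>\kappa]\le\frac{4q(nq+1)}{\nu\kappa}.
\]
\end{theorem}

\begin{proof}
The definition of answer sets makes sense for arbitrary integer bounds, and we use it in this generality. Call a set of integers \emph{two-ended} if it is the union of a downward closed and an upward closed set, either of which may be empty. The two parts can be chosen disjoint. Unions of two-ended sets are two-ended.

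\emph{Claim: If $M$ and all bounds but one are fixed, then the values $x$ of the remaining bound for which $M$ is an answer set form a two-ended set.}
An upper bound of $c$ matters only through the comparison $W(c,M)\le x$. Consider a lower bound. For all $x>W(c,M)$ the constraint is false and never available, so these values behave alike. Within the range $x\le W(c,M)$, the truth value of $c$ is constant, and decreasing $x$ can only enlarge the stages. This proves the claim.

Let $r_i=\lfloor2b_i/\kappa\rfloor$. Let $Y_i(\theta)$ be the number of interpretations that are answer sets of some $\Pi_{\theta'}$ with $|\theta'_j-\theta_j|\le r_j$ for $j\le i$ and $\theta'_j=\theta_j$ for $j>i$. For the randomly chosen $\theta$ we have $Y_0(\theta)=Z(\Pi_\theta)$ and $Z_\kappa(\Pi_\theta)\le Y_q(\theta)$. So it suffices to show, for each $i$, that $Y_i>2^{1/q}Y_{i-1}$ has probability at most $4(nq+1)/(\nu\kappa)$. We may assume $r_i\ge1$, as otherwise $Y_i=Y_{i-1}$.

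Fix all coordinates other than $x=\theta_i$. By the claim, each $M$ is counted in $Y_{i-1}$ for a two-ended set of values $x$. Let $f^-(x)$ and $f^+(x)$ be the numbers of $M$ for which $x$ lies in the downward and in the upward closed part, respectively. Then
\[
Y_{i-1}=f^-(x)+f^+(x)\qquad\text{and}\qquad Y_i\le f^-(x-r_i)+f^+(x+r_i).
\]
The function $f^+$ is nondecreasing with values in $\{0,\dots,2^n\}$. In each residue class modulo $r_i$, the inequality $f^+(x+r_i)>2^{1/q}f^+(x)$ therefore holds at most once with $f^+(x)=0$ and at most $nq$ times with $f^+(x)>0$. The function $f^-$ is symmetric. Hence $Y_i>2^{1/q}Y_{i-1}$ for at most $2r_i(nq+1)$ values of $x$. Since $x$ is uniform on at least $\nu b_i$ integers, the required bound follows.
\end{proof}

Thus, with probability at least $1-\xi$, the algorithm of Theorem~\ref{the:main} runs on $\Pi_\theta$ in time $(\size{\Pi}/(\nu\xi))^{O(w)}\eps^{-O(1)}$. Its output approximates $Z(\Pi_\theta)$ for every $\theta$. Bounds below $1/\nu$ are not perturbed, so ordinary rules keep their meaning. An equality with a large bound, in contrast, becomes a short and possibly empty interval.

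\paragraph{PWCs with budgets.}
For worst-case bounds we repair near misses by changing few atoms.

\begin{lemma}
\label{lem:repair}
Let $\kappa\ge2n+2$. If every $M$ of finite defect differs from some answer set in at most $\df_\kappa(M)$ atoms, then $\sens(\Pi)\le\kappa$.
\end{lemma}

\begin{proof}
At most $(n+1)^jZ(\Pi)$ interpretations have defect $j$, so $Z_\kappa(\Pi)\le Z(\Pi)\sum_{j\ge0}2^{-j}$.
\end{proof}

Call an atom \emph{optional} if it never occurs negatively and every constraint that contains it has lower bound $0$ and belongs to no rule body. A typical use is a rule that offers a list of priced extras, within a budget, whenever some component has been selected. The body of this rule, and the part of the program that selects components, are unrestricted.

\begin{theorem}
\label{the:budget}
If all literals over non-optional atoms have weight at most $k\ge1$, then $\sens(\Pi)\le2nk+2$. Hence the answer sets of such a program of treewidth at most $w$ can be counted within a factor $1+\eps$ in time $(k\size{\Pi})^{O(w)}\eps^{-O(1)}$.
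\end{theorem}

\begin{proof}
Let $\kappa=2nk+2$. Let $M$ be an answer set of a $\kappa$-variant $\Pi'$ that changes a set $F$ of $\df_\kappa(M)$ constraints. A changed bound is at least $\kappa$ before the change and at least $\kappa-1>nk$ after it. In a constraint without optional atoms, all values $W(c,J,M)$ are at most $nk$, so such a change has no effect. By minimality, every $c\in F$ contains an optional atom. Thus it belongs to no body, and only its upper bound has changed. In particular, $M$ has the same stages in $\Pi$ and in $\Pi'$.

Suppose that $M$ satisfies $c\in F$ in $\Pi'$ but not in $\Pi$. With $u=u(c)$ we have $\kappa\le u<W(c,M)\le u+u/\kappa$. At most $n$ literals of $c$ are true, so the heaviest true literal has weight greater than $u/n$. As $u/n>k$, it is an optional atom. As $u/n\ge u/\kappa$, deleting it brings the weight below $u$.

Let $M'$ be the result of deleting one such atom for each such $c$. The deletions do not affect body constraints, so the stages of $M'$ are the sets $M_i\cap M'$. They can only decrease the weight of a constraint, and they do so only if its lower bound is $0$. Hence every constraint satisfied by $M$ in $\Pi'$ is satisfied by $M'$ in $\Pi$. So $M'$ is an answer set of $\Pi$, and Lemma~\ref{lem:repair} applies.
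\end{proof}

None of the three requirements on optional atoms can be omitted, unless P${}={}$NP. Let $x_1,\dots,x_m$ be a \textsc{Partition} instance with sum $2T$, and let $S=\{(a_i,x_i):i\le m\}$. The instance is expressed by the single fact with head $(S,T,T)$, as in~\cite{PRSW}. It is also expressed by the fact with head $(S,0,T)$ together with either the fact with head $(\{(\neg a_i,x_i):i\le m\},0,T)$ or the rule $\bot\leftarrow(S,0,T-1)$. These programs have treewidth at most~2.

A \emph{knapsack system} is a system $Bx\le b$ in $0/1$ variables, where $B$ and $b$ have nonnegative integer entries. Its incidence graph joins a variable to the inequalities in which it has a nonzero coefficient. We write each inequality as a fact and add a choice fact for each unused variable. All atoms are then optional, and the treewidth stays at most $w$.

\begin{corollary}
\label{cor:knapsack}
The solutions of a knapsack system of binary encoding length $\ell$ and incidence treewidth at most $w$ can be counted within a factor $1+\eps$ in deterministic time $\ell^{O(w)}\eps^{-O(1)}$.
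\end{corollary}

\paragraph{Large weights inside the recursion.}
A \emph{threshold network} is a directed graph $(V,E)$ with positive integer arc weights $j_{v'v}$ and thresholds $\theta_v\in\N$. Starting from a set of active vertices, a vertex $v$ becomes active, and stays so, once the arcs from active vertices to $v$ have total weight at least $\theta_v$. A \emph{target set} is an initial set that eventually activates all of $V$.

With binary weights, counting target sets exactly is \#P-hard on stars. Indeed, if the center alone activates all leaves, then the target sets that avoid the center are the sets of leaves whose weight reaches its threshold.

\begin{theorem}
\label{the:target}
The target sets of a threshold network of binary encoding length $\ell$, whose underlying graph has treewidth at most $w$, can be counted within a factor $1+\eps$ in deterministic time $\ell^{O(w)}\eps^{-O(1)}$.
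\end{theorem}

\begin{proof}
For each $v\in V$ let $c_v=(\{(a_{v'},j_{v'v}):(v',v)\in E\},\theta_v,\infty)$, and take the rules
\[
\{s_v\}\leftarrow,\qquad a_v\leftarrow s_v,\qquad a_v\leftarrow c_v,\qquad \bot\leftarrow\neg a_v .
\]
The answer sets are the sets $\{s_v:v\in X\}\cup\{a_v:v\in V\}$, where $X$ is a target set. Replacing each $v$ in every bag by the constantly many atoms, constraints, and rules created for $v$ shows that the program has treewidth $O(w)$.

For $\kappa=2n+2$, a $\kappa$-variant can only change thresholds. If $X$ is a target set after the thresholds of the vertices in $F$ have been changed, then $X\cup F$ is a target set for the original thresholds. So Lemma~\ref{lem:repair} and Theorem~\ref{the:main} apply.
\end{proof}

\paragraph{Stratified PWCs with random inputs.}
Let $X\subseteq A$ be a set of \emph{inputs}. Suppose that $\Pi$ contains the fact $\{x\}\leftarrow$ for each $x\in X$, and that the head of every other rule is $\bot$ or an atom outside $X$. We call $\Pi$ \emph{stratified over $X$} if the atoms can be ranked so that the following holds whenever an atom $a'$ occurs in a body constraint $c$ of a rule with head $a$: the rank of $a'$ is at most that of $a$, and it is smaller if $a'$ occurs negatively in $c$ or $u(c)<\infty$.

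Such programs express \textsc{Partition} at treewidth~1, so a relative error bound is not available. Random sampling achieves a small additive error. Theorem~\ref{the:interval} removes the need for randomness.

\begin{theorem}
\label{the:strat}
Let $\Pi$ be stratified over $X$ and have treewidth at most $w$. The probability that a uniformly random subset of $X$ equals $M\cap X$ for some answer set $M$ can be computed with additive error $\eps$ in deterministic time $\size{\Pi}^{O(w)}\eps^{-O(1)}$.
\end{theorem}

\begin{proof}
Let $\kappa=2(n+2)|\C|$ and $F\subseteq\C$. Take answer sets $M$ and $M'$ of two $\kappa$-variants that agree with $\Pi$ outside $F$, together with their valid labelings. Suppose that $M\cap X=M'\cap X$ and that $\alpha=\alpha'$ on $F$. We claim that $\sigma=\sigma'$.

Otherwise choose $a$ with $\sigma(a)\ne\sigma'(a)$, first of least rank and then with least $i=\min\{\sigma(a),\sigma'(a)\}$. Say $\sigma(a)=i$. True inputs have label~1, so $a\notin X$. By (A), some rule $r$ with head $a$ has $\alpha(c)\le i-1$ for all $c\in B(r)$. For $c\in B(r)\setminus F$, the choice of $a$ gives $W(c,J_{i-1},M)=W(c,J'_{i-1},M')$, and also $W(c,M)=W(c,M')$ if $u(c)<\infty$. So $\alpha'(c)\le i-1$ for all $c\in B(r)$. The bound~1 of the head cannot change, hence $a\in M'$. Now (A) gives $\sigma'(a)\le i$, a contradiction.

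The case $F=\emptyset$ shows that the probability in question is $Z(\Pi)/2^{|X|}$. In general, the claim shows that at most $2^{|X|}((n+2)|\C|)^j$ interpretations have defect $j$. Thus $Z_\kappa(\Pi)\le2^{|X|+1}$, and we apply Theorem~\ref{the:interval} with accuracy $\eps/2$.
\end{proof}

With one atom and one rule per gate, this covers linear threshold circuits of bounded treewidth, of any depth and with binary weights. Negative weights are written as weights of negative literals.

\section{W[1]-Hardness}
\label{sect:w1}

For cardinality constraints, consistency is W[1]-hard when parameterized by treewidth~\cite{PRSW}. By Theorem~\ref{the:budget} these programs have sensitivity $O(n)$. So the exponent in Theorem~\ref{the:main} must depend on $w$, unless FPT${}={}$W[1]. The same is true in Corollary~\ref{cor:knapsack}, although consistency is trivial there.

\begin{theorem}
\label{the:w1}
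Approximating the number of solutions of a knapsack system within a factor~2 is W[1]-hard when parameterized by incidence treewidth, even with unary weights.
\end{theorem}

\begin{proof}
We reduce from \textsc{Multicolored Clique}, which is W[1]-hard~\cite{FHRV09}. Given is a graph with $k\ge3$ color classes, each identified with $\{1,\dots,m\}$. The question is whether some clique has a vertex of every color, and the parameter is $k$.

For each pair of colors we create $k$ \emph{slots}. A slot has $2m-1$ variables for each edge between its two classes, and one inequality that allows at most one of its variables to be true. For each ordered pair $(P,P')$ of distinct slots and each color $i$ that they share, we add an inequality with bound $m+1$. In it, a variable whose edge has the endpoint $v$ in class $i$ has weight $v$ if it belongs to $P$, and weight $m+1-v$ if it belongs to $P'$. The inequalities for $(P,P')$ and $(P',P)$ together say that the two slots agree on color $i$ if both contain a true variable. The inequalities form a vertex cover of the incidence graph, so the treewidth is bounded by a function of $k$.

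Let $e=\binom k2$. A multicolored clique gives $(2m)^{ke}$ solutions, since each slot can stay empty or take any copy of its clique edge. Conversely, every solution agrees with one of the $m^k$ selections of one vertex per color. If there is no multicolored clique, each selection forces at least $k$ slots to stay empty. Then there are at most $m^k(2m)^{k(e-1)}=2^{-k}(2m)^{ke}$ solutions. As $2^k\ge8$, an approximation within a factor~2 distinguishes the two cases.
\end{proof}

\section{Discussion}
\label{sect:discussion}

The treewidth-based algorithms for weight constraints in~\cite{PRSW,FHMW17} are exact, and their polynomial time bounds require small numbers. The same applies to the incidence treewidth bounds that Del Pia~\cite{DelPia25} obtains for counting solutions of separable systems. Hashing-based counters~\cite{Kabir22} approximate the number of answer sets without structural assumptions, but they call a solver for an NP-hard problem. Lampis~\cite{Lampis14} rounds the counters of a dynamic program over a tree decomposition to powers of a number close to~1, which gives approximate solutions to optimization problems. Our cells use the same geometric scale. We use it only to group rows and keep their entries exact.

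The closest results concern knapsack counting. For a constant number $m$ of constraints, randomized schemes were given by Morris and Sinclair~\cite{MS04} and by Dyer~\cite{Dyer03}. Deterministic schemes for one constraint are due to \v{S}tefankovi\v{c}, Vempala, and Vigoda~\cite{SVV12} and to Gopalan, Klivans, and Meka~\cite{GKM10}. The latter also handle $m$ constraints of total weight $W$ in time $(n/\eps)^{O(m^2)}\log W$. The recent speedups in~\cite{FJ24,JPS26,CMMZ26} address a single constraint.

The deletion of a heaviest atom in Theorem~\ref{the:budget} is Dyer's argument. In~\cite{Dyer03,GKM10} it shows that a rounded system has at most $(n+1)^m$ times as many solutions as the original one, and this factor enters the running time. Lemma~\ref{lem:step} pays such a factor only for the tests in one bag. This is what allows an unbounded number of constraints, and it does not require the program to be monotone. A system of $m$ constraints has treewidth at most $m$, so Corollary~\ref{cor:knapsack} gives time $\ell^{O(m)}\eps^{-O(1)}$ in the setting of~\cite{GKM10}. We know of no earlier polynomial-time scheme, deterministic or randomized, for the problems in Corollary~\ref{cor:knapsack} and Theorem~\ref{the:target} at bounded treewidth.

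Small samples for boxes go back to Beck~\cite{Beck81}, and Phillips~\cite{Phillips08} gives deterministic constructions. Alternating between merging and thinning follows Chazelle and Matou\v{s}ek~\cite{CM96}. These methods bound the error in terms of the total mass, which here can be exponentially larger than $Z(\Pi)$. The scores $g_\tau$ and the potential $\Phi$ are what reduce it to a fraction of $Z_\kappa(\Pi)$.

Sensitivity is a condition number in the spirit of Renegar~\cite{Renegar95}. Theorem~\ref{the:random} is a counting analogue of the link between pseudo-polynomial and smoothed polynomial time that Beier and V\"ocking~\cite{BV06} established for optimization. Minimum target sets in unweighted graphs of bounded treewidth were studied by Ben-Zwi et al.~\cite{BHLN11}.

\section{Conclusion}
\label{sect:conclusion}

For normal PWCs of fixed treewidth, consistency and approximate counting take time polynomial in the sensitivity, however large the bounds are. The sensitivity is polynomial for several natural classes with binary weights, and for most small perturbations of the bounds of any program.

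We have made no attempt to optimize the exponents, and for small constraint-width our time bound is worse than that of~\cite{PRSW}. Our method also relies on the unique stage numbering of an answer set, so it does not apply to disjunctive programs. It would be useful to find broader syntactic conditions that guarantee small sensitivity. By Theorem~\ref{the:np}, they will have to limit the further choices that an atom of large weight can unlock.

\end{document}
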